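# The expressive power of automatic constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite automaton $\mathcal A$ over a finite domain defines a constraint language $\Gamma_{\mathcal A}$, whose $n$-ary relation consists of the accepted words of length $n$. We ask whether the expressive power of $\Gamma_{\mathcal A}$ can be determined from $\mathcal A$. The *equivalence problem* asks whether two automata express the same relations. The *finite basis problem* asks whether an automaton can be replaced by finitely many relations.

Both problems are decidable over the Boolean domain. Over every larger finite domain they are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively. We find the exact boundary for automata whose polymorphisms satisfy a finite set $\Lambda$ of linear idempotent identities. Equivalence is decidable if and only if $\Lambda$ implies a cube term, and the finite basis problem is decidable if and only if $\Lambda$ implies congruence modularity. We also show that one can decide whether $\Gamma_{\mathcal A}$ has a cube or near-unanimity polymorphism of some arity, and that the closure of a regular language under a clone with a cube operation is regular.

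## 1 Introduction

A non-uniform constraint satisfaction problem is specified by a constraint language, that is, a set of relations on a finite domain. Its complexity depends on the relations that the language can express with conjunction and existential quantification. These are determined by the polymorphisms of the language [6, 12], a fact that underlies the dichotomy theorem of Bulatov [8] and Zhuk [25].

Gong, Wang, Khoussainov, and Bulatov [13] recently introduced *automatic constraint languages*, in which one finite automaton describes a relation of every arity. They show how to test whether a given operation is a polymorphism of such a language. They also solve the associated problem $\mathrm{AutCSP}(\mathcal A)$ in polynomial time for several kinds of polymorphisms. Kalampakas [14] did the same for every fixed edge operation.

Sometimes the automaton adds nothing to what finitely many relations can express. If it accepts the binary words with an odd number of 1s, then its relations are linear equations, and each splits into equations with at most three variables. If it accepts the binary words containing a 1, then its relations are positive clauses, and no finite set of these expresses the rest. This suggests the following question.

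> *Can the expressive power of an automatic constraint language be determined from its automaton? In particular, can we tell whether two automata express the same relations, and whether finitely many relations would do?*

To our knowledge the question has not been considered before. We answer it for each domain size, and for each class of automata defined by a linear idempotent condition. Section 2 gives the definitions, and Section 3 states the results and compares them with earlier work.

## 2 Preliminaries

We use the following **conventions**.

**1.** The domain $D$ is finite with $|D|\ge2$, and $[n]=\{1,\dots,n\}$. We identify $n$-tuples with words of length $n\geq1$. We write $\pi_I$ for projection onto $I\subseteq[n]$, and $w_{\le i}$, $w_{>i}$ for the two parts of a word $w$ cut after position $i$.

**2.** Automata are deterministic. This loses nothing in questions of decidability.

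**3.** A property of several words of a common length $n$, and of several positions in $[n]$, is **automatic** if an automaton recognizes it by reading the words in parallel with the positions marked. Automatic properties are effectively closed under Boolean operations, and under quantification over positions and over words of length $n$ in any fixed alphabet [7, 16].

### 2.1 Equivalence and finite bases

For an automaton $\mathcal A$ over $D$, let $R_n=\mathcal L(\mathcal A)\cap D^n$ and $\Gamma_{\mathcal A}=\{R_1,R_2,\dots\}$. A **polymorphism** of a constraint language $\Gamma$ is an operation that, applied coordinatewise, preserves every relation in $\Gamma$. The polymorphisms form a **clone** $\mathrm{Pol}(\Gamma)$, that is, a set of operations that contains the projections and is closed under composition.

Let $\langle\Gamma\rangle$ be the set of relations invariant under $\mathrm{Pol}(\Gamma)$. A nonempty relation is in $\langle\Gamma\rangle$ if and only if it is definable from $\Gamma$ using equality, conjunction, and existential quantification [6, 12].

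**Definition 2.1.** Two constraint languages are **equivalent** if they have the same polymorphisms. A **finite basis** of $\Gamma$ is a finite language equivalent to $\Gamma$. We study two problems.

- **Equivalence:** given automata $\mathcal A,\mathcal B$ over $D$, are $\Gamma_{\mathcal A}$ and $\Gamma_{\mathcal B}$ equivalent?
- **Finite Basis:** given $\mathcal A$, does $\Gamma_{\mathcal A}$ have a finite basis?

A definition uses finitely many relations. Hence, if $\Gamma$ has a finite basis, then some finite subset of $\Gamma$ is one.

**Proposition 2.2.**

1. Given $\mathcal A$ and a relation $R$, it is decidable whether $R\in\langle\Gamma_{\mathcal A}\rangle$.
2. Equivalence is in $\Pi^0_1$, and Finite Basis is in $\Sigma^0_2$.
3. Given $\mathcal A_0,\dots,\mathcal A_{k-1}$, one can construct $\mathcal A$ such that $\Gamma_{\mathcal A}$ is equivalent to $\bigcup_j\Gamma_{\mathcal A_j}$.

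*Proof.* (1) It suffices to test $R$ against the polymorphisms of arity $|R|$. These can be listed by [13, Theorem 4.3].

(2) Equivalence says that every relation of either language is expressible in the other. Finite Basis says that for some $N$ and all $n$ we have $R_n\in\langle\{R_1,\dots,R_N\}\rangle$.

(3) In each nonempty word accepted by $\mathcal A_j$, repeat every letter $k$ times and the last letter $j$ more times. Repeating coordinates does not change polymorphisms. The $k$ resulting regular languages use disjoint sets of lengths, so we take their union. ∎

### 2.2 Identities

A **linear idempotent condition** is a finite set $\Lambda$ of identities with at most one occurrence of an operation symbol on each side, which includes $t(x,\dots,x)=x$ for every symbol $t$. The Mal'tsev and majority identities give examples, as does the Siggers identity together with idempotence.

A clone **satisfies** $\Lambda$ if the symbols can be interpreted in it so that the identities hold. Let $\mathcal K_\Lambda$ be the class of automata $\mathcal A$, over arbitrary finite domains, such that $\mathrm{Pol}(\Gamma_{\mathcal A})$ satisfies $\Lambda$. Membership in $\mathcal K_\Lambda$ is decidable. We say that $\Lambda$ **implies** a property if the variety defined by $\Lambda$ has it.

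For an $m$-ary term or operation $t$ and a set $S\subseteq[m]$, let $t_S(x,y)$ be obtained by putting $x$ in the places in $S$ and $y$ in the other places. We call $t$ a **$k$-cube** term or operation, where $k\ge2$, if $t_S(x,y)=x$ holds for $k$ sets $S$ with empty intersection. Mal'tsev, near-unanimity, and edge operations are cube operations. A clone on $D$ has a cube operation exactly when it has *few subpowers* [5].

We use four known results.

**Theorem 2.3** ([5, 15]). A variety with a $k$-cube term is congruence modular. For each $1\le j<k$ it also has a *parallelogram term* $p$ of arity $k+3$, satisfying:

- $p(x,x,y,z_1,\dots,z_k)=y$ if all $z_i$ equal $y$, except possibly one with $i\le j$;
- $p(y,x,x,z_1,\dots,z_k)=y$ if all $z_i$ equal $y$, except possibly one with $i>j$.

**Theorem 2.4** (Day [10]). In the free algebra of a variety on $a,b,c,d$, let $\alpha,\beta,\gamma$ be the congruences generated by $\{(a,b),(c,d)\}$, $\{(a,d),(b,c)\}$, and $\{(b,c)\}$, respectively. The variety is congruence modular if and only if $(a,d)\in\gamma\vee(\alpha\wedge\beta)$.

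We call $\Gamma$ **modular** or **distributive** if the algebra $(D;\mathrm{Pol}(\Gamma))$ generates a congruence modular or congruence distributive variety. These properties amount to the existence of a chain of 4-ary (Day) or ternary (Jónsson) polymorphisms. Both are therefore decidable for $\Gamma_{\mathcal A}$.

**Theorem 2.5** (Barto [2, 3]). Suppose $\Gamma$ has a finite basis. If $\Gamma$ is modular, then it has a cube polymorphism. If $\Gamma$ is distributive, then it has a near-unanimity polymorphism.

**Theorem 2.6** (from Post's lattice [21]). A Boolean clone without a near-unanimity operation is generated by its ternary operations. A Boolean language without a finite basis has the polymorphism $x\vee(y\wedge z)$ or $x\wedge(y\vee z)$, and so is distributive.

## 3 Our contributions and discussions

**1.** Our main results are two classifications. Let $\Lambda$ be a linear idempotent condition.

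- Equivalence is decidable on $\mathcal K_\Lambda$ if $\Lambda$ implies a cube term. Otherwise it is $\Pi^0_1$-complete, already over three elements (Theorem 7.3).
- Finite Basis is decidable on $\mathcal K_\Lambda$ if $\Lambda$ implies congruence modularity. Otherwise it is $\Sigma^0_2$-complete, already over five elements (Theorem 7.4).

**2.** Without a restriction on polymorphisms, both problems are decidable when $|D|=2$ (Corollary 5.4). They are undecidable for each fixed $D$ with $|D|\ge3$, even for languages that express all constants and have a semilattice polymorphism (Theorem 6.4). For these languages $\mathrm{AutCSP}(\mathcal A)$ is in P by [13, Section 6].

For finite languages, expressibility is decidable, although hard [24]. The closest undecidability result is due to Moore [19]: one cannot decide whether the clone *generated by given operations* is determined by finitely many relations. Our input describes the relations instead, and our proof does not use his.

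**3.** It is decidable whether $\Gamma_{\mathcal A}$ has a cube polymorphism of some arity, and likewise a near-unanimity polymorphism. In either case a finite basis can be computed (Theorem 5.2). The algorithms for these classes in [13, 14] assume that the operation is given.

For finite languages, decidability follows from Theorem 2.5. For algebras given by operations, the near-unanimity case is due to Maróti [18]. Neither result covers automata. For example, the language of positive clauses is distributive but has no cube polymorphism. Aichinger, Mayr, and McKenzie [1] proved by a well-quasi-order argument that a cube polymorphism guarantees a finite basis. For automatic languages we obtain an explicit bound on its arity.

**4.** The closure of a regular language under a clone with a cube operation is regular (Theorem 5.5). A linear idempotent condition guarantees this only if it implies a cube term (Theorem 7.3).

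**5.** Several ingredients come from earlier work. The hull in Section 4 is modelled on the canonical trellis of a group code [11]. The first step of Lemma 5.1 is the parallelogram argument of Kearnes and Szendrei [15]. Simulating tape cells in separate coordinates of a power goes back to Kozen [17]. Shriner [23] used an absorbing element to satisfy linear conditions without cube terms. Lemma 7.2 adapts the colouring of terms of non-modular varieties from [4, 20].

## 4 Obstructions are automatic

We approximate a relation by a *hull*, which is always definable from relations of bounded arity. We then show that an automaton recognizes what the hull misses.

**Definition 4.1.** Let $R\subseteq D^n$ and $0\le i\le n$. Let $\sim_i$ be the least equivalence relation on $R$ that relates $u$ and $v$ whenever $u_{\le i}=v_{\le i}$ or $u_{>i}=v_{>i}$.

The **hull** $\widehat R$ consists of the words $w\in D^n$ for which there are $r^1,\dots,r^n\in R$ with
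$$r^i_i=w_i\quad(i\le n)\qquad\text{and}\qquad r^i\sim_i r^{i+1}\quad(i<n).$$

An **obstruction** of $R$ is a partial word $\pi_Iw$, where $w\in\widehat R$ and $I$ is inclusion-minimal with $\pi_Iw\notin\pi_IR$. Its size is $|I|$. Let $\mathrm{ob}(\mathcal A)\in\{0,1,\dots,\infty\}$ be the supremum of the sizes of the obstructions of all relations in $\Gamma_{\mathcal A}$.

Clearly $R\subseteq\widehat R$. If all obstructions of $R$ have size at most $K$, then
$$R=\{w\in\widehat R:\ \pi_Iw\in\pi_IR\text{ whenever }|I|\le K\}.\tag{1}$$

For example, the odd parity relation equals its hull. The positive clause of arity $n\ge2$ has hull $\{0,1\}^n$ and the obstruction $0^n$.

**Lemma 4.2.** Let $\mathcal A$ have $q$ states, let $s=|D|^q$, and let $\mathcal C$ be a clone on $D$. Let $R$ be the least $\mathcal C$-invariant relation containing $R_n$. There are $\mathcal C$-invariant relations $U_1,\dots,U_n\subseteq D^s\times D\times D^s$ such that
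$$w\in\widehat R\iff\exists z_0,\dots,z_n\in D^s\ \bigwedge_{i=1}^n U_i(z_{i-1},w_i,z_i).\tag{2}$$

*Proof.* If $R_n$ is empty, take all $U_i$ empty. Otherwise regard $R$ as an algebra with the operations of $\mathcal C$. Each $\sim_i$ is the join of the kernels of two projections, so it is a congruence.

Fix $i$. Choose $q$ words of $R_n$, with repetitions allowed, that represent all states reached after $i$ letters by words of $R_n$. Let $B_i$ be the subalgebra they generate. If $u,v\in R_n$ reach the same state after $i$ letters, then $u_{\le i}v_{>i}\in R_n$, so $u\sim_i v$. Thus every generator of $R$ is congruent to an element of $B_i$, and $B_i$ meets every $\sim_i$-class.

The matrix whose rows are the $q$ chosen words has at most $s$ distinct columns. Hence the projection $\rho_i$ onto a suitable list of $s$ coordinates, again with repetitions allowed, is injective on $B_i$. Put
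$$U_i=\{(\rho_{i-1}(b),\,r_i,\,\rho_i(b')):\ b\in B_{i-1},\ r\in R,\ b'\in B_i,\ b\sim_{i-1}r\sim_i b'\}.$$
This is a projection of a subalgebra of $R^3$, so it is invariant.

Suppose $r^1,\dots,r^n$ witness $w\in\widehat R$. Choose any $b^0\in B_0$, and choose $b^i\in B_i$ with $b^i\sim_i r^i$ for $i\geq 1$. Since $\sim_0$ has one class, the tuples $z_i=\rho_i(b^i)$ satisfy (2).

Conversely, suppose $z_0,\dots,z_n$ satisfy (2). Each $z_i$ is the image of a unique $b^i\in B_i$. The definition of $U_i$ supplies $r^i\in R$ with $r^i_i=w_i$, and $r^i\sim_i b^i\sim_i r^{i+1}$ for $i<n$. ∎

**Lemma 4.3.** The value $\mathrm{ob}(\mathcal A)$ is computable from $\mathcal A$.

*Proof.* Let $\delta$ be the transition function, and consider words of length $n$. Call a state *live at $i$* if some word of $R_n$ reaches it after $i$ letters. Call two such states *adjacent at $i$* if some word of length $n-i$ is accepted from both. Call them *linked at $i$* if they are joined by a chain of adjacent states.

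The number of states bounds the length of a shortest chain. So, for each pair of states, being linked at $i$ is an automatic property. Moreover, $u\sim_i v$ holds in $R_n$ exactly when the states reached by $u_{\le i}$ and $v_{\le i}$ are linked at $i$.

Therefore $w\in\widehat{R_n}$ if and only if there is a word $p_1\dots p_n$ of states such that, for every $i$:

- some word of $R_n$ has $w_i$ at position $i$ and is in state $p_i$ just before reading it;
- if $i<n$, then $\delta(p_i,w_i)$ and $p_{i+1}$ are linked at $i$.

Thus membership in the hull is automatic.

Write partial words over the alphabet $D\cup\{?\}$. A partial word is an obstruction if and only if it extends to a word of $\widehat{R_n}$, does not extend to a word of $R_n$, and does extend to one after any of its letters from $D$ is replaced by $?$. So the obstructions form a regular language, and we can construct its automaton.

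Now erase the symbols $?$. The resulting regular language is infinite exactly when $\mathrm{ob}(\mathcal A)=\infty$. Otherwise $\mathrm{ob}(\mathcal A)$ is the length of its longest word, or $0$ if it is empty. ∎

**Theorem 4.4.** Let $\mathcal A$ have $q$ states, and suppose $\mathrm{ob}(\mathcal A)<\infty$. The relations in $\langle\Gamma_{\mathcal A}\rangle$ of arity at most $\max\{\mathrm{ob}(\mathcal A),\,2|D|^q+1\}$ form a finite basis of $\Gamma_{\mathcal A}$. This basis is computable from $\mathcal A$.

*Proof.* Apply Lemma 4.2 with $\mathcal C=\mathrm{Pol}(\Gamma_{\mathcal A})$, so that $R=R_n$. Formulas (1) and (2) define $R_n$ from the stated relations. They can be listed by Lemma 4.3 and Proposition 2.2(1). ∎

## 5 Languages with a cube polymorphism

### 5.1 Decision procedures

**Lemma 5.1.** If $R\subseteq D^n$ is invariant under a clone $\mathcal C$ with a $k$-cube operation, then every obstruction of $R$ has size less than $k$.

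*Proof.* Suppose $c=\pi_Iw$ is an obstruction, with $w\in\widehat R$ and $|I|\ge k$. Let $S\subseteq D^I$ be maximal among the $\mathcal C$-invariant relations that contain $\pi_IR$ and omit $c$.

We first show that $S$ is *rectangular*: for every partition of $I$ into two parts,
$$(a,b),\ (a,b'),\ (a',b)\in S\ \Longrightarrow\ (a',b')\in S.$$
Suppose this fails, in which case both parts are nonempty. By maximality, $c=t((a',b'),s_1,\dots,s_l)$ for some $t\in\mathcal C$ and $s_1,\dots,s_l\in S$. Applying the coordinatewise map $t(\,\cdot\,,s_1,\dots,s_l)$ to all four tuples, we may assume $(a',b')=c$.

Choose $k$ coordinates of $I$, the first $j$ in the first part and the others in the second, where $1\le j<k$. By minimality of $I$, there is $c^i\in S$ that differs from $c$ only at the $i$th chosen coordinate. The parallelogram operation of Theorem 2.3 gives
$$p\big((a,b'),(a,b),(a',b),c^1,\dots,c^k\big)=c.$$
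This contradicts $c\notin S$.

The relation $S'=\{u\in D^n:\pi_Iu\in S\}$ is therefore rectangular, and it contains $R$. Let $r^1,\dots,r^n$ witness $w\in\widehat R$. We prove by induction that $w_{\le i}r^i_{>i}\in S'$. For $i=1$ this word is $r^1$.

Suppose $r,r'\in R$ agree on one side of the cut after $i$, and $w_{\le i}r_{>i}\in S'$. Then $w_{\le i}r'_{>i}\in S'$, either trivially or by rectangularity. Since $r^i\sim_i r^{i+1}$, it follows that $S'$ contains $w_{\le i}r^{i+1}_{>i}=w_{\le i+1}r^{i+1}_{>i+1}$.

For $i=n$ we obtain $w\in S'$. This means $c\in S$, a contradiction. ∎

**Theorem 5.2.** The language $\Gamma_{\mathcal A}$ has a cube polymorphism if and only if it is modular and $\mathrm{ob}(\mathcal A)<\infty$. It has a near-unanimity polymorphism if and only if it is distributive and $\mathrm{ob}(\mathcal A)<\infty$. Both properties are decidable, and when either holds a finite basis can be computed.

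*Proof.* A cube polymorphism gives modularity by Theorem 2.3, and it bounds $\mathrm{ob}(\mathcal A)$ by Lemma 5.1. A near-unanimity operation is a cube operation, and it is well known to give distributivity.

Conversely, if $\mathrm{ob}(\mathcal A)<\infty$, then Theorem 4.4 computes a finite basis and Theorem 2.5 applies. Decidability follows from Lemma 4.3. ∎

**Corollary 5.3.** Equivalence is decidable when at least one of the two languages has a cube polymorphism. Finite Basis is decidable for modular automatic languages.

*Proof.* Test both languages for a cube polymorphism. If only one has it, they are not equivalent. If both do, compute finite bases and compare them by Proposition 2.2(1).

By Theorems 2.5 and 5.2, a modular automatic language has a finite basis exactly when it has a cube polymorphism. ∎

**Corollary 5.4.** Over the Boolean domain, Equivalence and Finite Basis are decidable.

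*Proof.* Theorem 2.6 covers the cases left by Corollary 5.3. If neither language has a cube polymorphism, compare their ternary polymorphisms. A Boolean language that is not modular has a finite basis. ∎

### 5.2 Closures of regular languages

For a set of words $\mathcal L$ and a clone $\mathcal C$ on $D$, let $\mathcal L^{\mathcal C}$ be the union, over all $n$, of the least $\mathcal C$-invariant relation containing $\mathcal L\cap D^n$.

**Theorem 5.5.** If $\mathcal L$ is regular and $\mathcal C$ has a cube operation, then $\mathcal L^{\mathcal C}$ is regular.

*Proof.* Let $\mathcal L=\mathcal L(\mathcal A)$, let $\mathcal C$ have a $k$-cube operation, and let $s$ and $R$ be as in Lemma 4.2. Regard the finite set $\mathcal U$ of $\mathcal C$-invariant relations of arity $2s+1$ as an alphabet. Each word $U=U_1\dots U_n$ over $\mathcal U$ defines an invariant relation $T(U)$ by the right side of (2).

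We claim that $w\in R$ if and only if both of the following hold:

1. for all $I$ with $|I|<k$, the tuple $\pi_Iw$ lies in the $\mathcal C$-closure of $\pi_IR_n$;
2. for all $U\in\mathcal U^n$, if $R_n\subseteq T(U)$ then $w\in T(U)$.

Both conditions are necessary. Conversely, the second gives $w\in\widehat R$ by Lemma 4.2. The closure in the first condition is $\pi_IR$, so Lemma 5.1 and formula (1) give $w\in R$.

The first condition is automatic because $\pi_IR_n$ has finitely many possible values, and having a given value is an automatic property of the positions in $I$. The second is automatic by Convention 3. ∎

## 6 Undecidability beyond the Boolean domain

Let $X=\{0,1,\bot\}$, $Y=\{0',1',\bot\}$, and $D\supseteq X\cup Y$. We treat two cases together. In the first, $0'=0$ and $1'=1$, so $D$ can be any domain with at least three elements. In the second, needed in Section 7, the five symbols are distinct.

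### 6.1 Two fixed languages

For $R\subseteq\{0,1\}^\ell$, let $R^\bot$ consist of $R$ and all tuples in $X^\ell$ that contain $\bot$. Put
$$\sigma=\{00100,\ 00111,\ 10010,\ 01001,\ 11011\}.$$
The characteristic vectors of subsets $A_1,A_2,A_3,B_1,B_2$ of a set $\Omega$ satisfy $\sigma$ at every point if and only if
$$A_3=\Omega\setminus(A_1\cup A_2),\qquad A_1\subseteq B_1,\qquad A_2\subseteq B_2,\qquad B_1\setminus A_1=B_2\setminus A_2.$$
We call such a quintuple an **exchange**. It turns $B_1$ into $B_2$ by removing $A_1$ and inserting $A_2$.

The finite language $\Gamma_0$ consists of all unary singletons and the following relations:

- $\mathrm{Copy}=\{(x,y_1,y_2)\in X\times Y^2: x=\bot\text{ or }y_1=y_2\}$;
- $\mathrm{Swap}$, the set of $(x_1,x_2,x_3,y_1,y_2)\in X^3\times Y^2$ such that some $x_i$ is $\bot$, or $y_1=y_2=\bot$, or the tuple with primes erased lies in $\sigma$;
- $\mathrm{Cover}=(X\times Y)\setminus\{(0,0')\}$;
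- $\mathrm{Not}_c=(X^7\times Y)\setminus\{(c,1')\}$, for $c\in\{0,1\}^7$.

We call the $X$-coordinates of these relations **guards**. If a guard is $\bot$, the $Y$-coordinates are unconstrained within $Y$. If the guards are fixed to values in $\{0,1\}$, the relation left on the $Y$-coordinates is one of
$$Y,\qquad\{y,\bot\},\qquad\text{equality on }Y,\qquad\{(\bot,\bot)\},\qquad\{(\bot,\bot),(y,z)\},\tag{3}$$
where $y,z\in\{0',1'\}$.

For $m\geq1$, let $W_m\subseteq\{0,1\}^{4m+1}$ consist of the words
$$z^1x^1_1x^1_2x^1_3\ \cdots\ z^mx^m_1x^m_2x^m_3\ b$$
for which there are bits $y_0=1,y_1,\dots,y_m$ with $(x^j_1,x^j_2,x^j_3,y_{j-1},y_j)\in\sigma$ for all $j$, and $y_m\vee b=1$. The letters $z^j$ are unconstrained.

The language $\Gamma_1$ consists of all unary singletons, the relations $W_m^\bot$, and the **padded clauses**
$$\big((\{0,1\}^7\setminus\{c\})\times\{0,1\}^m\big)^\bot\qquad(c\in\{0,1\}^7,\ m\ge0).$$
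Up to empty relations, it is a finite union of automatic constraint languages.

**Lemma 6.1.** $\Gamma_1\subseteq\langle\Gamma_0\rangle$.

*Proof.* Given variables $v_1,\dots,v_\ell$, impose $u_0=1'$ and $\mathrm{Copy}(v_i,u_{i-1},u_i)$ for all $i$. If no $v_i$ is $\bot$, these constraints have the unique solution $u_0=\dots=u_\ell=1'$. Otherwise they allow $u_\ell=\bot$.

For a padded clause, add $\mathrm{Not}_c(v_1,\dots,v_7,u_\ell)$. For $W_m^\bot$, let the $v_i$ be all its variables. Add $y_0=u_\ell$, the constraints $\mathrm{Swap}(x^j_1,x^j_2,x^j_3,y_{j-1},y_j)$, and $\mathrm{Cover}(b,y_m)$.

On Boolean inputs these formulas repeat the definitions. If some $v_i$ is $\bot$, they are satisfied by setting $u_\ell$ and all $y_j$ to $\bot$. ∎

### 6.2 Relations built from a machine

Let $M$ be a deterministic linear bounded machine whose head moves at every step and whose accepting state has no moves. We say that $M$ **accepts $n$** if it accepts when started on $n$ blank cells with marked ends.

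Write configurations as words of length $n$ in which one letter carries the head and the state. The initial configuration is $\iota_n=\triangleright\,\square^{n-2}\triangleleft$. Let $\Theta$ be the alphabet of configurations together with a new letter $\#$.

Each move of $M$ replaces two adjacent letters. We read it as a symmetric **rule** $ab\leftrightarrow cd$, with $ab\ne cd$. We also add all nontrivial rules $ab\leftrightarrow\#\#$ in which $a$ or $b$ is $\#$ or carries the accepting state. Call a word **reachable** if it is obtained from $\iota_n$ by the rules. Then:

- if $M$ accepts $n$, the word $\#^n$ is reachable;
- otherwise, no reachable word contains $\#$.

The second statement is Post's argument [22]. By determinism, the set of configurations from which $M$ does not accept is closed under moves in both directions, and no added rule applies to these configurations.

Fix $n\ge17$. Let $P$ be the set of pairs $(i,ab\leftrightarrow cd)$ consisting of a position $i\in[n-1]$ and a rule. With a new element $\mu$, put
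$$\Omega=([n]\times\Theta)\cup P\cup\{\mu\}.$$
We use the following subsets of $\Omega$:

- the **code** $[w]=\{(i,w_i):i\in[n]\}\cup P\cup\{\mu\}$ of a word $w\in\Theta^n$;
- the set $E=[n]\times(\Theta\setminus\{\#\})$;
- for $p=(i,ab\leftrightarrow cd)$, the **tiles** $T_p=\{(i,a),(i+1,b),p,\mu\}$ and $T'_p=\{(i,c),(i+1,d),p,\mu\}$, and the **mask** $N_p=\Omega\setminus(T_p\cup T'_p)$.

Form a Boolean matrix with rows indexed by $\Omega$. Its columns are the characteristic vectors of $[\iota_n]$, of $E$, and then of $T_p,T'_p,N_p$ for each $p$, ordered by position and then by rule. It has $\ell=2+3|P|$ columns.

Let $e=00(001)^{|P|}$. Define $Q_n\subseteq\{0,1\}^\ell$ to consist of the rows of the matrix and the three **extra tuples** $01(001)^{|P|}$, $10(001)^{|P|}$, and $11(001)^{|P|}$. Every element of $\Omega$ lies in $[\iota_n]$, in $E$, or in a tile. Hence $e\notin Q_n$.

The language $\bigcup_{n\geq17} Q_n$ is regular, and its automaton is computable from $M$. Indeed, group the columns after the first two into blocks, one for each position. The row of $\mu$ is $10(110)^{|P|}$. Every other row differs from $e$ only in its first two letters and in at most two consecutive blocks. The contents of these depend only on the letter or rule indexing the row, and on whether its position is $1$, $n$, or neither.

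It follows that $\Delta_M=\{Q_n^\bot:n\ge17\}$ is, up to empty relations, an automatic constraint language.

**Lemma 6.2.** If $M$ accepts $n$, then $Q_n^\bot\in\langle\Gamma_1\rangle$.

*Proof.* Take one variable $v_j$ for each column, and let the constants $0$ and $1$ stand for $\emptyset$ and $\Omega$. For each $u\in\{0,1\}^\ell\setminus Q_n$ we give a constraint that excludes $u$ and admits all of $Q_n^\bot$. Each constraint uses a relation of the form $R^\bot$ and contains every $v_j$. It therefore confines the variables to $X$ and admits every tuple in $X^\ell$ containing $\bot$. The conjunction of these constraints defines $Q_n^\bot$.

*Case $u=e$.* The exchange $(\Omega,[\iota_n],\emptyset,\Omega,[\iota_n])$ turns $\Omega$ into $[\iota_n]$. A rewriting step from $w$ to $w'$ gives an exchange $(T_p,T'_p,N_p,[w],[w'])$, possibly with the two tiles interchanged. So a sequence of exchanges leads from $\Omega$ to $[\#^n]$. Append trivial exchanges $(\emptyset,\emptyset,\Omega,[\#^n],[\#^n])$ until its length $m$ is at least $\ell$.

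Apply $W_m^\bot$ as follows. In places $x^j_1,x^j_2,x^j_3$ put the variables or constants for the first three sets of the $j$th exchange. In place $b$ put the variable for $E$. Fill the places $z^j$ so that every variable occurs.

The row of $\omega\in\Omega$ satisfies this constraint. To see this, let $y_j$ record whether $\omega$ lies in the set obtained after $j$ exchanges, and use $[\#^n]\cup E=\Omega$.

On a tuple $ab(001)^{|P|}$, the first step gives $y_1=a$ and the later steps keep this value. So the constraint holds exactly when $a\vee b=1$. It admits the extra tuples and excludes $e$.

*Case $u\ne e$.* Since $u$ is not an extra tuple, it differs from $e$ in a column $T_p$, $T'_p$, or $N_p$. Only the rows indexed by $T_p\cup T'_p$ can agree with $u$ in that column, and there are at most six of them. For each of these rows choose a coordinate where it differs from $u$.

Together with the first column, we obtain seven coordinates, with repetitions allowed, on which $u$ agrees with no tuple of $Q_n$. Use the padded clause that forbids the values of $u$ on these coordinates, with $v_1,\dots,v_\ell$ as padding. ∎

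**Lemma 6.3.** If $M$ does not accept $n$, then some operation $h$ preserves $\Gamma_0$ and every relation $R^\bot$ of arity less than $n/2$, but does not preserve $Q_n^\bot$.

*Proof.* Call $\emptyset$, $E$, the tiles, and the codes of reachable words **small**. Call $\Omega$ and the masks **large**. Let $\mathcal F$ be the family of small and large sets, and let $Z=[n]\times\{\#\}$.

No reachable word contains $\#$. Therefore a small set contains at most two elements of $Z$, and a large set misses at most two. In particular, no set is both small and large. We record three facts.

**(a)** *Among the members of $\mathcal F$ other than $\emptyset$ and $\Omega$, the only proper inclusions are of a tile in a code.*

All tiles have four elements, and all codes have the same larger size. Distinct masks miss different elements of $P$. Tiles and codes contain $\mu$, while $E$ and the masks do not. Counting elements of $Z$ shows that no mask lies in a small set. The set $E$ has at least two letters at each position, so it lies in no tile or code. It lies in no mask because every rule has a letter other than $\#$.

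**(b)** *The only complementary members of $\mathcal F$ are $\emptyset$ and $\Omega$.*

Counting elements of $Z$ shows that one of the two sets is large and the other small. The complement of a mask contains $\mu$ and has five or six elements, so it is not small.

**(c)** *Let $T$ be a tile of $p$ with $T\subset[w]\in\mathcal F$. Every nonempty member of $\mathcal F$ disjoint from $[w]\setminus T$ is a tile of $p$.*

Indeed, $[w]\setminus T$ contains $P\setminus\{p\}$ and meets $E$.

**Claim.** *If $(A_1,A_2,A_3,B_1,B_2)$ is an exchange and $A_1,A_2,A_3,B_1\in\mathcal F$, then $B_2\in\mathcal F$.*

Recall that $B_2$ is the disjoint union of $B_1\setminus A_1$ and $A_2$. If $A_1=B_1$, then $B_2=A_2$. If $A_1=\emptyset$, then $A_2$ and $A_3$ are complementary, so $B_2\in\{B_1,\Omega\}$ by (b).

Now let $\emptyset\ne A_1\subsetneq B_1$. We cannot have $A_2\subseteq A_1$, since $A_1$ and $A_3$ would then be complementary. In particular, $A_2\ne\emptyset$ and $B_1\ne\Omega$. By (a), $A_1$ is a tile of some $p$ and $B_1$ is a code $[w]$. By (c), $A_2$ is the other tile of $p$. So $B_2$ is the code of a word obtained from $w$ by one rule. This proves the claim.

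Define $h:D^\Omega\to D$ as follows. It maps the characteristic vector of a small set to $0$ and that of a large set to $1$. It maps the primed copies of these vectors to $0'$ and $1'$. It maps each constant tuple $(d,\dots,d)$ to $d$, and all remaining tuples to $\bot$. Thus $h$ preserves $X$, $Y$, and the singletons.

To check preservation of the other relations, write tuples of the relation as the rows of a matrix, indexed by $\Omega$, and apply $h$ to the columns. We use the following observation.

**(d)** *If there are fewer than $n/2$ columns and the result contains no $\bot$, then the result is one of the rows.*

In this case each column represents a member of $\mathcal F$. As $|Z|=n$, some $\omega\in Z$ belongs to all the large ones and to none of the small ones. The result is the row of $\omega$.

Observation (d) handles $\mathrm{Cover}$, $\mathrm{Not}_c$, and the relations $R^\bot$ of arity less than $n/2$, because these impose no further condition on tuples containing $\bot$.

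For $\mathrm{Copy}$, suppose the guard of the result is not $\bot$. Then no row has guard $\bot$, so the other two columns are equal.

For $\mathrm{Swap}$, we may assume that no guard of the result is $\bot$ and that its last two entries are not both $\bot$. The relation is unchanged by interchanging $(x_1,y_1)$ with $(x_2,y_2)$, so assume that the fourth entry is not $\bot$. The first four columns then represent members of $\mathcal F$, and every row, with primes erased, lies in $\sigma$. By the claim, the fifth column also represents a member of $\mathcal F$. Now (d) applies.

Finally, $h$ maps the matrix defining $Q_n$ to $e$, which is not in $Q_n^\bot$. ∎

### 6.3 The reduction

By Lemmas 6.1–6.3, for $i\in\{0,1\}$ we have
$$\Gamma_i\cup\Delta_M\text{ is equivalent to }\Gamma_i\iff M\text{ accepts every }n\ge17.\tag{4}$$
We also have
$$\Gamma_0\cup\Delta_M\text{ has a finite basis}\iff M\text{ accepts all but finitely many }n.\tag{5}$$
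Indeed, if only finitely many $n$ are not accepted, add their relations to $\Gamma_0$. If infinitely many are not accepted, then for each finite subset of $\Gamma_0\cup\Delta_M$, Lemma 6.3 gives an operation that preserves the subset but not the whole language.

**Theorem 6.4.** Over every fixed finite domain with at least three elements, Equivalence is $\Pi^0_1$-complete and Finite Basis is $\Sigma^0_2$-complete. This holds even for languages that express all unary singletons and have a semilattice polymorphism. In Equivalence, one of the automata can be fixed and accept only finitely many words.

*Proof.* Take an enumerator of a computably enumerable set $H$. We may assume that it prints each element once, at most one per step, and none before step 17. Construct $M$ that, on $n$ cells, simulates $n$ steps and accepts unless an element is printed at step $n$.

The right side of (4) then says that $H$ is empty, a $\Pi^0_1$-complete property. The right side of (5) says that $H$ is finite, a $\Sigma^0_2$-complete property. Proposition 2.2 supplies the automata and the upper bounds.

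It remains to find a semilattice polymorphism. Let $x\wedge y$ be $x$ if $x=y$, and $\bot$ otherwise. This operation preserves the singletons and every $R^\bot$. If the meet of two tuples has no guard equal to $\bot$, then the two tuples have the same guards. Since $\wedge$ preserves the relations in (3), it preserves $\Gamma_0$. ∎

**Corollary 6.5.** Let $|D|\ge3$. There is no computable function $f$ such that every $\Gamma_{\mathcal A}$ over $D$ with a finite basis has one of arity at most $f(\mathcal A)$.

*Proof.* Otherwise we could compute a candidate basis by Proposition 2.2(1) and ask whether it expresses every $R_n$. This would put Finite Basis in $\Pi^0_1$. ∎

## 7 Dichotomies for linear idempotent conditions

Fix a linear idempotent condition $\Lambda$ that does not imply a cube term. We interpret its symbols by polymorphisms of the languages from Section 6.

For an $m$-ary symbol $t$, call $S\subseteq[m]$ **deciding** if $\Lambda$ implies $t_S(x,y)=x$. The set $[m]$ is deciding. Since $t$ is not a cube term, all its deciding sets have a common element $i_t$.

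For $\bar d\in D^m$ and $a\in D$, write $S(a)=\{i:d_i=a\}$. The **profile** of $t$ at $\bar d$ is the family $(t_{S(a)})_{a\in D}$ of binary terms, taken modulo $\Lambda$. The profile of a variable with value $a$ has $x$ at $a$ and $y$ elsewhere.

Under any assignment, the two sides of an identity in $\Lambda$ have the same profile. So $\Lambda$ holds whenever all the values $t(\bar d)$ are computed from profiles by a single rule that assigns $a$ to the profile of a variable with value $a$.

**Lemma 7.1.** Let $D=X=Y$. The symbols of $\Lambda$ can be interpreted on $D$ so that $\Lambda$ holds and all singletons and all relations $R^\bot$ are preserved.

*Proof.* Put $t(\bar d)=a$ if $a\in\{0,1\}$ and $S(a)$ is deciding, and put $t(\bar d)=\bot$ otherwise. At most one $a$ qualifies, namely $d_{i_t}$. The rule is of the kind just described, so $\Lambda$ holds and the operations are idempotent.

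Applied to tuples over $X$, the operation $t$ returns either its argument number $i_t$ or a tuple containing $\bot$. So it preserves every $R^\bot$. ∎

**Lemma 7.2.** Suppose $\Lambda$ does not imply congruence modularity, and let $D=X\cup Y$ have five elements. The symbols of $\Lambda$ can be interpreted on $D$ so that $\Lambda$ holds and $\Gamma_0$ and all relations $R^\bot$ are preserved.

*Proof.* By Theorem 2.3, $\Lambda$ implies no cube term, so the discussion above applies. Use the notation of Theorem 2.4 and put $\theta=\gamma\vee(\alpha\wedge\beta)$. Then $\theta\subseteq\beta$ and $(a,d)\notin\theta$.

Call an element of the free algebra *positive* if it is $\alpha$-related to an element $v$ with $v\mathrel\theta d$. If $u\mathrel\beta a$ and $u\mathrel\alpha v\mathrel\theta d$, then $v\mathrel\beta d\mathrel\beta a\mathrel\beta u$, so $u\mathrel\theta v$. Hence
$$\text{an element }u\text{ with }u\mathrel\beta a\text{ is positive if and only if }u\mathrel\theta d.\tag{6}$$
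Let $G$ be the set of binary terms $g(x,y)$ for which $g(d,a)$ is positive. By (6), $x\in G$ and $y\notin G$.

We claim that if $S$ is deciding for $t$, then whether $t_U\in G$ depends only on $U\cap S$. Let $u$ be the value of $t$ with $d$ in the places $S\cap U$, with $a$ in $S\setminus U$, with $c$ in $U\setminus S$, and with $b$ elsewhere. Then
$$u\mathrel\alpha t_U(d,a)\qquad\text{and}\qquad u\mathrel\beta t_S(a,b)=a.$$
By (6), $t_U\in G$ exactly when $u\mathrel\theta d$. Changing $U$ outside $S$ keeps $u$ in its $\gamma$-class. This proves the claim.

Define $t(\bar d)$ by the first applicable line:
$$t(\bar d)=\begin{cases}0&\text{if }S(0)\text{ is deciding},\\ 1&\text{if }S(1)\text{ is deciding},\\ 1'&\text{if }t_{S(1')}\in G,\\ 0'&\text{if }t_{S(0')}\in G,\\ \bot&\text{otherwise.}\end{cases}$$
This rule depends only on the profile and gives variables their values, so $\Lambda$ holds. On $X$ it agrees with the rule of Lemma 7.1, so every $R^\bot$ is preserved.

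The operations preserve $Y$ and the singletons. For $z\in\{0',1'\}$, a tuple over $\{z,\bot\}$ is mapped to $z$ if $t_{S(z)}\in G$, and to $\bot$ otherwise. Hence all relations in (3) are preserved.

Now apply $t$ to tuples $r_1,\dots,r_m$ of $\mathrm{Copy}$, $\mathrm{Swap}$, $\mathrm{Cover}$, or $\mathrm{Not}_c$. We may assume that no guard of the result is $\bot$. For each guard, the set of indices $i$ such that $r_i$ agrees with the result on that guard is deciding. Let $J$ be the intersection of these sets. It contains $i_t$.

By the claim, $t$ restricted to $Y$ ignores every argument outside $J$. So replacing each $r_i$ with $i\notin J$ by $r_{i_t}$ does not change the $Y$-coordinates of the result. All the tuples now have the same guards as the result. The result therefore lies in the relation, because $t$ preserves the relations in (3). ∎

We can now prove the two classifications.

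**Theorem 7.3.** For a linear idempotent condition $\Lambda$, the following are equivalent.

1. $\Lambda$ implies a cube term.
2. Equivalence is decidable for automata in $\mathcal K_\Lambda$.
3. For every clone $\mathcal C$ on a finite domain that satisfies $\Lambda$, and every regular language $\mathcal L$, the closure $\mathcal L^{\mathcal C}$ is regular.

If (1) fails, then already over three elements Equivalence is $\Pi^0_1$-complete on $\mathcal K_\Lambda$ and (3) fails.

*Proof.* Statement (1) implies (2) by Corollary 5.3, and it implies (3) by Theorem 5.5.

Suppose (1) fails, and let $D=X=Y$. By Lemma 7.1, the automata for $\Gamma_1$ and $\Gamma_1\cup\Delta_M$ belong to $\mathcal K_\Lambda$. Formula (4), with the machines from Theorem 6.4, gives $\Pi^0_1$-hardness.

To refute (3), let $x+y$ be the usual sum when $x$, $y$, and this sum all lie in $\{0,1\}$, and let it be $\bot$ otherwise. This monoid is known to have a hard subpower membership problem [9]. Let $\mathcal C$ be generated by $+$ and the operations of Lemma 7.1.

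Let $\mathcal L$ consist of all words containing $\bot$, and all binary words with exactly one 1 at an odd position and exactly one 1 at an even position. The operations of Lemma 7.1 produce no new binary words. So the binary words in $\mathcal L^{\mathcal C}$ are the nonzero words with equally many 1s at odd and at even positions. Thus
$$\mathcal L^{\mathcal C}\cap(10)^*(01)^*=\{(10)^j(01)^j:j\ge1\},$$
and $\mathcal L^{\mathcal C}$ is not regular. ∎

**Theorem 7.4.** Let $\Lambda$ be a linear idempotent condition. If $\Lambda$ implies congruence modularity, then Finite Basis is decidable on $\mathcal K_\Lambda$. Otherwise it is $\Sigma^0_2$-complete on $\mathcal K_\Lambda$, already over five elements.

*Proof.* The first statement follows from Corollary 5.3. In the other case, Lemma 7.2 puts the automata for $\Gamma_0\cup\Delta_M$ in $\mathcal K_\Lambda$. Formula (5), with the machines from Theorem 6.4, gives $\Sigma^0_2$-hardness. ∎

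## 8 Conclusion

We leave three questions open. First, we have not determined the complexity of the decidable cases, such as testing a deterministic automaton for a cube polymorphism. Second, we do not know whether five elements are needed in Theorem 7.4. Finally, Theorem 7.3 classifies the linear idempotent conditions that guarantee regular closures. It does not describe the individual clones under which every regular language has a regular closure.
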